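# Limits of Optimal Choice in a Competing Portfolio Market with Dependent Profit Criteria

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A buyer inspects $N$ independent, identically distributed share packages, each graded by $d$ criteria, and must stop at one that is best in at least one criterion. We study how far dependence among the criteria can improve this choice when $N\to\infty$ first and $d$ is then large. With independent criteria and observed ranks, the optimal failure probability is known to be about $(\ln d)/d$. We prove that its infimum over all joint laws is $\exp(-\Theta(\sqrt d))$. We also consider a fixed number $m$ of competing buyers, who search in independent orders, do not observe one another, and pay $\alpha k/N^2$ for the $k$-th refusal. Their least mean loss, over all laws and all strategy profiles, is asymptotic to $\alpha(2m\ln d/(\kappa d))^2$. Here $\kappa=\pi^2/6$ if the law may depend on $N$, and $\kappa=\ln^2 2$ if one law must serve all large $N$. The lower bounds allow full numerical information, while the matching strategies use only ranks.

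**Keywords:** Best choice problem, polyvariant profit function, dependent criteria, observation fee, asymptotic analysis

**PACS Classification:** 89.65.Gh

## 1 Introduction

Sequential choice of the most valuable of many offers is a classical subject of applied probability; see Gilbert & Mosteller [7]. Kyshakevych et al. [13] used it to model a "zeitnot" bank market. Competing buyers request share packages one at a time, pay a progressive fee for each package they return, and receive a gift for purchasing a best one. That paper derives cutoff equations for one profit criterion and for two independent criteria, and it proposes the study of more criteria and more buyers. Here we ask how much such an extension can gain when the criteria may have any joint law.

For $d\ge2$ independent criteria and observed ranks, Gnedin [8] found that the optimal limiting probability of choosing an object best in at least one criterion is $d^{-1/(d-1)}$. The failure probability is thus asymptotic to $(\ln d)/d$. Ferguson [4] treated two dependent criteria. Gnedin [9] extended the asymptotics of the independent case to certain laws whose maxima are asymptotically independent or fully dependent. These are the closest earlier results.

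Worst-case guarantees for partial orders are due to Freij & Wästlund [5], Garrod & Morris [6] and Kumar et al. [12]. Cristi, Kong & Zhang [2] study the different goal of choosing a Pareto-maximal point, including its worst case over dependent laws. Their lower bound for independent criteria rests, like ours, on the scarcity of points that are hard to beat. We know of no earlier result on the best case over all laws for the present goal.

Dependence can help because a package that is strong in many criteria must be overtaken in every one of them before it is lost. However, each criterion has only a few top places, so such packages are rare. We find the balance between these effects in two models, always letting $N\to\infty$ first.

In the first model, one buyer must decide within a fraction $T$ of the portfolio. The least failure probability is $\exp(-\Theta(\sqrt{dT}))$ as $dT\to\infty$. If also $T\to0$ and the law may depend on $N$, the exponent is asymptotic to $\pi\sqrt{dT/6}$ (Theorem 3.6).

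The second model has competing buyers and a progressive fee. We determine the least mean loss over all strategy profiles, with its leading constant (Theorem 4.2). The constant changes according to whether the law may depend on $N$.

## 2 Elements of the Theory of Polyvariant Choice

**Definition 2.1.** A *portfolio* consists of $N$ independent vectors $X_n=(X_n^1,\dots,X_n^d)$ with a common law $Q$ that has continuous marginals. Smaller coordinates are better. A package is a *leader* if it has the least $j$-th coordinate in the portfolio for some $j$.

A *strategy* is a possibly randomized stopping rule. It knows $Q$ and $N$, sees the vectors in turn, and selects at most one, without recall. A *rank strategy* uses only comparisons, within each criterion, among the packages seen so far.

**Definition 2.2.** A *tuned* law is any sequence $(Q_N)$ of such laws. A *fixed* law is a constant sequence. The symbol $*$ stands for either class, and
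$$\kappa_{\rm tun}=\pi^2/6,\qquad \kappa_{\rm fix}=\ln^22 .$$

In this section and in all lower bounds we take the marginals to be uniform on $(0,1)$. This loses nothing, since the marginal distribution functions can be applied to the coordinates.

We use two standard correlation inequalities.

**(H)** Increasing events determined by independent random variables satisfy $P(\bigcap A_i)\ge\prod P(A_i)$ (Harris [10]; see also [3]).

**(NA)** Suppose that the rows of a matrix are independent, each being a uniformly random rearrangement of a fixed vector. Let $A_j$ depend only on column $j$. If the events $A_j$ are all increasing or all decreasing, then $P(\bigcap A_j)\le\prod P(A_j)$. This is negative association of the entries (Joag-Dev & Proschan [11]).

For $u,M>0$ and $x\in(0,1)^d$ put
$$g(u):=-\ln(1-e^{-u}),\qquad w_M(x):=\sum_{j=1}^d g(Mx^j). \tag{2.1}$$
We call $w_M(x)$ the *weight* of $x$.

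**Lemma 2.3.** *The function $g$ is decreasing, and*
$$\int_0^\infty g(u)\,du=\frac{\pi^2}6,\qquad g(u)\le\frac{\ln^22}{u},\qquad g(u)\le u^{-1/2}. \tag{2.2}$$

**Proof.** The integral follows from $g(u)=\sum_{r\ge1}e^{-ru}/r$.

With $p=e^{-u}$ we have $ug(u)=\ln p\,\ln(1-p)$, which is symmetric about $p=1/2$. Its derivative in $p$ has the sign of $(1-p)\ln(1-p)-p\ln p$. This expression is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Hence the maximum is at $p=1/2$.

Finally, $g(u)=\ln(1+1/(e^u-1))\le\ln(1+1/u)\le u^{-1/2}$. ∎

The next lemma shows that a package of small weight is easily overtaken, whatever the dependence.

**Lemma 2.4.** *Let $0<\beta<1$, $x\in(0,1)^d$ and $J\subset\{1,\dots,d\}$. Draw $n$ independent packages from $Q$. The probability that, for every $j\in J$, at least one of them beats $x$ in criterion $j$ is at least*
$$\exp\Big(-\sum_{j\in J}g(\beta nx^j)\Big)-\frac{\beta}{(1-\beta)^2n}. \tag{2.3}$$

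**Proof.** Draw instead a Poisson number $\nu$ of packages, with mean $\beta n$. Classify them by the set of criteria in which they beat $x$. The class sizes are independent Poisson variables.

The event that $x$ is beaten in criterion $j$ is increasing in these variables and has probability $1-e^{-\beta nx^j}$. So (H) gives the first term of (2.3). Returning to $n$ packages costs at most $P\{\nu>n\}$, which Chebyshev's inequality bounds by the second term. ∎

Both constants $\kappa_*$ arise from counting packages of large weight.

**Lemma 2.5.** *For every $Q$ and all $M,L>0$,*
$$Ew_M(X_1)\le\frac{\kappa_{\rm tun}d}{M},\qquad M\,Q\{w_M>L\}\le\frac{\kappa_{\rm tun}d}{L}. \tag{2.4}$$
*Moreover, with $Q$ and $L$ held fixed,*
$$\liminf_{M\to\infty}M\,Q\{w_M>L\}\le\frac{\kappa_{\rm fix}d}{L}. \tag{2.5}$$

**Proof.** The bounds (2.4) follow from (2.2) and Markov's inequality.

Let $M(x)$ be the unique solution of $w_M(x)=L$. For $A>1$ put $\mu(x)=\min(M(x),A)$. Then $L\le w_{\mu(x)}(x)$, so (2.2) gives
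$$L\mu(x)\le\sum_j\mu(x)\,g(\mu(x)x^j)\le\sum_j\min\Big(\frac{\ln^22}{x^j},\sqrt{\frac A{x^j}}\Big).$$
Take expectations, splitting each integral at $x^j=1/A$. This yields
$$\int_0^AQ\{w_M>L\}\,dM=E\mu(X_1)\le\frac dL\,(\ln^22\cdot\ln A+2).$$
If (2.5) were false, this would fail for large $A$. ∎

We also need an inequality for optimal stopping.

**Lemma 2.6.** *Let $w\ge0$ and $Ew(X_1)\le\varepsilon<1$. Suppose that stopping at $X_i$, $i\le n$, costs $e^{-w(X_i)}$, and that not stopping costs $1$. Then every strategy has expected cost at least $\exp(-\sqrt{n\varepsilon}/(1-\varepsilon))$.*

**Proof.** Write $e^{-\ell_i}$ for the optimal cost with $i$ observations left. Backward induction gives $\ell_0=0$ and
$$e^{-\ell_{i+1}}=E\min(e^{-\ell_i},e^{-w})=e^{-\ell_i}(1-\psi(\ell_i)),\qquad \psi(\ell):=E(1-e^{\ell-w})^+ .$$
The function $\psi$ is nonincreasing and $\psi(0)\le\varepsilon$. Since $\psi(\ell)\le P\{w>\ell\}$, also $\int_0^\infty\psi\le\varepsilon$.

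The increments $\Delta_i=\ell_{i+1}-\ell_i$ satisfy $0\le\Delta_i\le\psi(\ell_i)/(1-\varepsilon)$. Therefore
$$\sum_i\psi(\ell_i)\Delta_i\le\sum_i\psi(\ell_{i+1})\Delta_i+\psi(0)\max_i\Delta_i\le\varepsilon+\frac{\varepsilon^2}{1-\varepsilon}=\frac{\varepsilon}{1-\varepsilon}.$$
By the Cauchy–Schwarz inequality, $\ell_n^2\le n\sum_i\Delta_i^2\le n\varepsilon/(1-\varepsilon)^2$. ∎

## 3 Mathematical Market Model with a Deadline

### 3.1 Model description

A single buyer pays no fee and must select among the first $\lfloor TN\rfloor$ packages, where $0<T\le1$. The buyer fails unless the selected package is a leader of the whole portfolio. Define
$$\Phi_*(d,T):=\inf\ \limsup_{N\to\infty}P\{\text{failure}\}, \tag{3.1}$$
where the infimum is over laws of class $*$ and sequences of strategies. Clearly $\Phi_{\rm tun}\le\Phi_{\rm fix}$. The case $T=1$ is the usual multicriteria best choice problem.

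### 3.2 Associated premium portfolios

**Definition 3.1.** A *$(\lambda,K,\eta)$-design* consists, for all large $N$, of a law $Q_N$, a set of *premium* vectors of probability $\lambda/N$, and a rank strategy, with two properties.

(a) The probability that a premium package exists and the strategy does not select the first one tends to $0$ as $N\to\infty$.

(b) The probability that there are between $1$ and $K$ premium packages, and that the first is not a leader, is at most $\eta$.

In the next two lemmas $\lambda>0$ is arbitrary and $K$ is a positive integer. The terms $o(1)$ depend only on $K$ and $d$, and vanish when $K\to\infty$ and $d/K\to\infty$.

**Lemma 3.2.** *For $d\ge2$ there is a $(\lambda,K,\eta)$-design with a tuned law and $\eta=\exp(-(\kappa_{\rm tun}-o(1))d/K)$.*

**Proof.** Give each package independent uniform variables $V^1,\dots,V^d$ on $(0,1)$. With probability $\lambda/N$ the package is premium, and then
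$$X^j=\sigma(j)-V^j,$$
where $\sigma$ is its own uniformly random permutation of $\{1,\dots,d\}$. Otherwise $X^j=d+V^j$. The strategy skips $\lfloor\sqrt N\rfloor$ packages and then selects the first one that beats all its predecessors in every criterion.

With probability tending to $1$, no premium package is skipped. The first premium package passes the test. A nonpremium package at step $n$ passes it with probability at most $n^{-d}$, and $\sum_{n>\sqrt N}n^{-d}\to0$. This proves (a).

For (b), condition on which packages are premium, at most $K$ in number, and on the permutation of the first. Relabel the criteria so that this permutation is the identity. If the first premium package is not a leader, then for every $j$ another premium package has $\sigma(j)\le j$. By (NA), this has probability at most
$$\eta:=\prod_{j=1}^d\big(1-(1-j/d)^K\big).$$
Expanding the logarithms and comparing sums with integrals, we get
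$$-\ln\eta=\sum_{r\ge1}\frac1r\sum_{j=1}^d(1-j/d)^{rK}\ge\sum_{r\ge1}\frac1r\Big(\frac d{rK+1}-1\Big)^+ .$$
After division by $d/K$, the $r$-th term on the right tends to $r^{-2}$. Fatou's lemma completes the proof. ∎

For a fixed law we borrow the random subsets of Bloom's filter [1], where the constant $\ln^22$ is familiar. One extra criterion lets the buyer read values from ranks.

**Lemma 3.3.** *For $d>2K$ there is a $(\lambda,K,\eta)$-design with a fixed law and $\eta=\exp(-(\kappa_{\rm fix}-o(1))d/K)$.*

**Proof.** Put $D=d-1$ and $s=\lfloor D\ln2/K\rfloor\ge1$. Each package has a uniform variable $U$ on $(0,1)$ and, independently, is of one of two equally likely kinds.

- A *regular* package has a uniformly random $s$-element set $S\subset\{1,\dots,D\}$. It has $X^j=U$ for $j\in S\cup\{d\}$, and $X^j=1+U$ otherwise.
- A *reference* package has $X^j=1+U$ for $j\le D$, and $X^d=U^2$.

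This law does not involve $N$. Its last coordinate has distribution function $F(x)=(x+\sqrt x)/2$ on $(0,1)$. Call a package premium if it is regular and $U<a:=2\lambda/N$.

The strategy selects at the first step $n>N^{3/4}$ at which two tests are passed:

1. the package is the best so far in some criterion $j\le D$;
2. at most $(n-1)F(a)$ predecessors beat it in criterion $d$.

With probability tending to $1$, none of the skipped packages is premium and their sets $S$ cover $\{1,\dots,D\}$. Then no later reference package passes the first test, while the first premium package does.

Fix $0<\theta<1$. The number of the first $n-1$ packages with $X^d<(1\pm\theta)a$ is binomial, with mean $(\sqrt{1\pm\theta}+o(1))(n-1)F(a)$. For $n>N^{3/4}$ this mean is at least a constant times $N^{1/4}$. Chernoff's inequality and a union bound over $n$ now apply. With probability tending to $1$, the second test is passed whenever $X_n^d<(1-\theta)a$ and failed whenever $X_n^d>(1+\theta)a$. The expected number of regular packages between these two levels is $2\theta\lambda$. Since $\theta$ is arbitrary, (a) follows.

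In a criterion $j\in S$, a premium package can be beaten only by another premium package whose set contains $j$. Given which packages are premium, their sets are independent and uniform. So (NA) gives (b) with
$$\eta:=\big(1-(1-s/D)^K\big)^s .$$
Here $s\sim d\ln2/K$ and $(1-s/D)^K\to1/2$, which proves the lemma. ∎

### 3.3 Asymptotic analysis

Let $\rho=\rho(T)\in(1,e]$ be the solution of the transcendental equation
$$\rho\ln\rho-\rho+1=T. \tag{3.2}$$
Thus $\rho(1)=e$, and $\rho(T)\to1$ as $T\to0$.

**Theorem 3.4.** *For both classes of laws, as $dT\to\infty$,*
$$\Phi_*(d,T)\le\exp\Big(-(1-o(1))\sqrt{\kappa_*dT/\rho(T)}\Big). \tag{3.3}$$
*Rank strategies suffice for this bound.*

**Proof.** Take $\lambda=\sqrt{\kappa_*d/(\rho T)}$ and $K=\lceil\rho\lambda\rceil$. Then $K\to\infty$ and $\kappa_*d/K\sim\lambda T\to\infty$. Use the design of Lemma 3.2 or Lemma 3.3.

As $N\to\infty$, the times $n/N$ of the premium packages converge to a Poisson process of rate $\lambda$. Hence the limiting failure probability is at most
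$$e^{-\lambda T}+P\{\mathrm{Poisson}(\lambda)>K\}+\eta .$$
By Chernoff's inequality and (3.2), the middle term is at most $e^{-\lambda T}$. Also $\eta=e^{-(1-o(1))\lambda T}$, and $\lambda T=\sqrt{\kappa_*dT/\rho}$. ∎

We now show that no law and no strategy can improve the order of this exponent.

**Theorem 3.5.** *For every $d\ge1$,*
$$\Phi_{\rm tun}(d,T)\ge\exp\Big(-\pi\sqrt{\frac{dT}{6(1-T)}}\Big)\qquad(0<T<1), \tag{3.4}$$
$$\Phi_{\rm tun}(d,T)\ge\exp(-5.4\sqrt d\,)\qquad(0<T\le1). \tag{3.5}$$

**Proof.** Let $f_n=P\{X_n\text{ is not a leader}\mid X_1,\dots,X_n\}$. A strategy $\tau$ fails with probability $Ef_\tau$, where $f_\tau:=1$ if nothing is selected. Fix $\beta\in(0,1)$. All limits in this proof are taken as $N\to\infty$.

For (3.4), put $M=\beta(1-T)N$. Lemma 2.4 gives $f_n\ge e^{-w_M(X_n)}-O(1/N)$ for all $n\le TN$. By (2.4), Lemma 2.6 applies with $\varepsilon=\pi^2d/(6M)$ and $\lfloor TN\rfloor$ observations. Letting $N\to\infty$ and then $\beta\to1$ gives (3.4).

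For (3.5) it suffices to take $T=1$. A late package has few successors, so we also use the chance that it has already been beaten. We construct an event on which *every* $f_n$ is bounded below.

Put $L=2.7\sqrt d$, $h=\lceil N/2\rceil$ and $M=\beta(N-h)$. Let $B=\{w_M\le L\}$ and $q=Q_N(B)$, and let $G$ be the event that all $N$ packages lie in $B$. By (2.4), $q\to1$ and
$$P(G)=q^N\ge\exp\Big(-\frac{\pi^2d}{3\beta L}\Big)-o(1). \tag{3.6}$$

Let $F_j$ be the $j$-th marginal distribution function of $Q_N(\cdot\mid B)$, and put $U_n^j=F_j(X_n^j)$. Then $X_n^j\ge qU_n^j$. Given $G$, the vectors $U_n$ are independent and have uniform marginals. For $n>h$ define
$$r_j=\min_{i\le h}U_i^j,\qquad J_n=\{j:U_n^j\le r_j\},\qquad v_n=\sum_{j\in J_n}\big(\beta q(N-n)U_n^j\big)^{-1/2},$$
the last for $n<N$. In every criterion outside $J_n$, package $n$ is already beaten.

Let $\Gamma$ be the event that

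- $G$ holds;
- $v_n\le L$ for all $h<n\le N-\sqrt N$;
- $J_n=\emptyset$ for all $n>N-\sqrt N$.

On $\Gamma$ we have $f_n\ge e^{-L}-O(N^{-1/2})$ for all $n$. For $n\le h$ this follows from Lemma 2.4 and $X_n\in B$. In the middle range it follows from Lemma 2.4 with $J=J_n$ and the bound $g(u)\le u^{-1/2}$. In the last range $f_n=1$. Thus every strategy satisfies
$$Ef_\tau\ge(e^{-L}-o(1))P(\Gamma). \tag{3.7}$$

It remains to estimate $P(\Gamma\mid G)$. Condition on $G$ and on $X_1,\dots,X_h$. In the middle range the events $\{v_n>L\}$ are independent. By Markov's inequality their probabilities are at most
$$p_n:=\frac2L\sum_{j=1}^d\sqrt{\frac{r_j}{\beta q(N-n)}},$$
and $p_n=O(N^{-1/4})$ uniformly. So none of them occurs with probability at least $\exp(-(1+o(1))\sum_np_n)$.

We have $E(\sqrt{r_j}\mid G)\le(h+1)^{-1/2}\le\sqrt{2/N}$, and $\sum_n(N-n)^{-1/2}\le\sqrt{2N}$ over the middle range. Hence
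$$E\Big(\sum_np_n\,\Big|\,G\Big)\le\frac{4d}{L\sqrt{\beta q}} .$$
Given $G$, the last condition in $\Gamma$ fails with probability at most $(\sqrt N+1)d/(h+1)\to0$. Jensen's inequality now gives
$$P(\Gamma\mid G)\ge\exp\big(-4d/(L\sqrt\beta)\big)-o(1).$$
Combine this with (3.6) and (3.7), and let $\beta\to1$. The result is
$$\Phi_{\rm tun}(d,1)\ge\exp\big(-L-(4+\pi^2/3)d/L\big).$$
Since $4+\pi^2/3<2.7^2$, this proves (3.5). ∎

### 3.4 Some conclusions

Combining (3.3) with (3.4) for $T\le1/2$, and with (3.5) for $T>1/2$, gives the main result of this section.

**Theorem 3.6.** *For both classes of laws, $-\ln\Phi_*(d,T)=\Theta(\sqrt{dT})$ as $dT\to\infty$. For all large $d$,*
$$e^{-5.4\sqrt d}\le\Phi_{\rm tun}(d,1)\le e^{-0.77\sqrt d},\qquad e^{-5.4\sqrt d}\le\Phi_{\rm fix}(d,1)\le e^{-0.42\sqrt d}.$$
*If $T\to0$ and $dT\to\infty$, then*
$$-\ln\Phi_{\rm tun}(d,T)\sim\pi\sqrt{dT/6}.$$

A tuned law already gives a gain in the bivariant case. Take $d=2$, $T=1$ and $\lambda=2$ in Lemma 3.2. Given $k$ premium packages, the first is best in its stronger criterion with probability
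$$E\frac1{1+\mathrm{Bin}(k-1,1/2)}=\frac{2(1-2^{-k})}k .$$
The limiting success probability is therefore at least $2e^{-2}\sum_{k\ge1}(2^k-1)/(k\cdot k!)>0.63$. With two independent criteria, the best rank strategy attains $1/2$.

## 4 Mathematical Model of the Market with Competition and a Progressive Fee

### 4.1 Model description

Fix an integer $m\ge1$, a gift $c>0$ and a fee coefficient $\alpha>0$. Each of $m$ buyers inspects the same portfolio in an independent, uniformly random order. The buyers randomize independently and do not observe one another. If several of them select the same package, at most one receives it, for example the fastest. A package selected by only one buyer goes to that buyer.

Let $\tau_b$ be the step at which buyer $b$ selects, with $\tau_b=N+1$ if there is none. The buyer's *loss* is the expected shortfall of the profit from the full gift:
$$\mathcal L_b:=c\,P\{b\text{ receives no leader}\}+\alpha\,E\sum_{k=1}^{\tau_b-1}\frac k{N^2}. \tag{4.1}$$
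The fee schedule is that of [13]. We charge it for every refusal, whereas [13] waives it on certain events, such as an earlier success of the rival. Define
$$R_*(d):=\inf\ \limsup_{N\to\infty}\frac1m\sum_{b=1}^m\mathcal L_b, \tag{4.2}$$
where the infimum is over laws of class $*$ and all sequences of strategy profiles.

For comparison, take independent criteria and rank strategies. With probability tending to $1$, no leader comes before step $\sqrt N$, and no later package is the best so far in two criteria. A package that is the best so far in exactly one criterion at step $n$ is a leader with conditional probability $n/N$. So for every $d$ the limiting loss is at least
$$\min_{0\le t\le1}\big(c(1-t)+\alpha t^2/2\big)>0 .$$

### 4.2 Structural analysis of the model

We show that buyers with small losses must in effect divide the reliable packages among themselves. Fix $0<\delta<1/2$ and $C>0$, and put
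$$L=(2-\delta)\ln d,\qquad M=(1-\delta)^2N,\qquad\Lambda=\frac{\kappa_*d}{(1-\delta)^3L}. \tag{4.3}$$
Call a package *heavy* if $w_M>L$, and let $H$ be the number of heavy packages. Asymptotic notation now refers to $d\to\infty$ with $m,c,\alpha,\delta,C$ fixed. It is uniform in $N$, the law and the strategies.

**Lemma 4.1.** *Suppose that $N\ge d^3$, that $EH\le\Lambda$, and that the mean loss is at most $C\ln^2d/d^2$. Then the heavy packages can be partitioned into sets $S_1,\dots,S_m$, determined by the portfolio and independent of the inspection orders, so that each buyer $b$ selects a member of $S_b$ with probability $1-o(1)$.*

**Proof.** Each buyer has failure probability and expected fee $O(\ln^2d/d^2)$. The bound on the fee gives $P\{\tau_b>\delta N\}=o(1)$.

Apply Lemma 2.4 with $\beta=1-\delta$. A nonheavy package selected by step $\delta N$ fails to be a leader with conditional probability at least
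$$e^{-L}-O(1/N)\ge d^{\delta-2}/2 .$$
Such a selection therefore has probability $O(d^{-\delta}\ln^2d)$. Hence each buyer selects a heavy package with probability $1-o(1)$.

Let $p_b(i)$ be the probability, given the portfolio, that buyer $b$ selects package $i$. Given the portfolio, the selections are independent. When two buyers select the same package, at least one fails. Thus, for $b\ne b'$,
$$E\sum_ip_b(i)p_{b'}(i)=O(\ln^2d/d^2). \tag{4.4}$$

Assign each heavy package $i$ to the first buyer $b$ who maximizes $p_b(i)$. This defines the sets $S_b$. For a heavy $i\notin S_b$ we have $p_b(i)^2\le\sum_{b'\ne b}p_b(i)p_{b'}(i)$. By (4.4) and the Cauchy–Schwarz inequality,
$$E\sum_{\text{heavy }i\notin S_b}p_b(i)\le(EH)^{1/2}\cdot O\Big(\frac{\ln d}d\Big)=O\Big(\sqrt{\frac{\ln d}d}\Big)=o(1).$$
This proves the lemma. ∎

### 4.3 Asymptotic analysis of the least loss

**Theorem 4.2.** *For fixed $m,c,\alpha$ and for both classes of laws,*
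$$R_*(d)\sim\alpha\Big(\frac{2m\ln d}{\kappa_*d}\Big)^2\qquad(d\to\infty). \tag{4.5}$$
*Explicitly,*
$$R_{\rm tun}(d)\sim\frac{144\,\alpha m^2}{\pi^4}\,\frac{\ln^2d}{d^2},\qquad R_{\rm fix}(d)\sim\frac{4\,\alpha m^2}{\ln^42}\,\frac{\ln^2d}{d^2}.$$
*Both asymptotic values are attained by rank strategies.*

**Proof.** *Lower bound.* Take $C=3\alpha(2m/\kappa_*)^2$. Consider a law of class $*$ and a sequence of profiles. We may assume that the mean loss is at most $C\ln^2d/d^2$ for all large $N$, since otherwise the bound already holds.

There are arbitrarily large $N$ with $EH\le\Lambda$. For a tuned law, every $N$ qualifies by (2.4). For a fixed law, take a sequence $M'\to\infty$ that realizes the lower limit in (2.5), and put $N=\lceil M'/(1-\delta)^2\rceil$. Then $w_M\le w_{M'}$, and the spare factor $1-\delta$ in (4.3) absorbs the error.

Take any sufficiently large such $N\ge d^3$, and apply Lemma 4.1. Given the portfolio, the positions of the members of $S_b$ in the order of buyer $b$ are a sample without replacement from $\{1,\dots,N\}$. Compare it with a sample with replacement. All these positions exceed $k$ with probability at least
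$$(1-k/N)^{|S_b|}-|S_b|^2/N .$$
Since $H$ is binomial, $E|S_b|^2\le\Lambda^2+\Lambda=o(N)$. Also $E\sum_b|S_b|\le\Lambda$. Lemma 4.1 and Jensen's inequality therefore give, uniformly in $k<N$,
$$\frac1m\sum_bP\{\tau_b>k\}\ge(1-k/N)^{\Lambda/m}-o(1). \tag{4.6}$$

The expected fee of buyer $b$ is $\alpha\sum_kkN^{-2}P\{\tau_b>k\}$. Fix $A>0$ and keep only the terms with $k\le AmN/\Lambda$. Since $\Lambda\to\infty$ and $N/\Lambda\to\infty$, (4.6) shows that the mean fee is at least
$$\alpha\Big(\frac m\Lambda\Big)^2\Big(\int_0^Aye^{-y}\,dy-o(1)\Big).$$
This holds for arbitrarily large $N$, so it bounds the upper limit in (4.2). Letting $d\to\infty$, then $A\to\infty$ and $\delta\to0$, gives the lower bound in (4.5).

*Upper bound.* Put
$$K=\Big\lfloor\frac{(1-\delta)\kappa_*d}{2m\ln d}\Big\rfloor,\qquad\lambda=(1-\delta)K .$$
Form $m$ disjoint blocks of $\lfloor d/m\rfloor$ criteria. On these blocks use independent copies of the design from Lemma 3.2 or Lemma 3.3. Let any remaining criteria be independent and uniform. Buyer $b$ follows the rank strategy of block $b$.

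As $N\to\infty$, the probability that some package is premium in two blocks tends to $0$. The limiting failure probability of each buyer is therefore at most
$$m e^{-\lambda}+P\{\mathrm{Poisson}(\lambda)>K\}+d^{-2/(1-\delta)+o(1)}=o(d^{-2}).$$
The first term covers the event that some block has no premium package.

By property (a), the limiting expected fee is at most $\frac\alpha2EZ^2=\alpha/\lambda^2$, where $Z$ is exponential with rate $\lambda$. Hence $R_*(d)\le\alpha/\lambda^2+o(d^{-2})$. Letting $d\to\infty$ and then $\delta\to0$ completes the proof. ∎

## 5 Concluding Remarks

For large portfolios and observed ranks, independent criteria leave a failure probability of order $(\ln d)/d$. Under a progressive fee they leave a loss bounded away from zero. Suitable dependence reduces the first quantity to $\exp(-\Theta(\sqrt d))$ and the second to order $(\ln d/d)^2$. No joint law improves these orders, even when the buyers see numerical values.

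To first order, competition costs exactly as much as dividing the criteria equally among the buyers. Requiring one law for all portfolio volumes multiplies the least loss by $(\pi^2/(6\ln^22))^2\approx11.7$.

Some questions remain open. We have not determined the constant in the exponent when $T=1$. For fixed laws and short deadlines we have only placed it between $\ln2$ and $\pi/\sqrt6$. The lower bound of Theorem 4.2 covers all strategy profiles, and hence all equilibria, but we do not claim that the matching profile is an exact equilibrium.
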